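# Uniqueness of Independent Subspace Analysis: A Short Proof by Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Subspace Analysis (ISA) decomposes a random vector linearly into independent parts that cannot be decomposed further. Gutch and Theis showed that, for finite covariance and no Gaussian independent component, these parts are unique up to order and invertible linear maps. We give a short, self-contained proof. After Gaussian noise is added, one identity for the Hessian of the log-density shows that two orthogonal projections onto independent parts either commute or split off a Gaussian coordinate. The same argument covers Gaussian components, which are determined only jointly. One further lemma removes the covariance assumption. For vectors concentrated on an affine hyperplane, uniqueness holds up to additive constants.

Independent Component Analysis (ICA) looks for linear coordinates in which the entries of a random vector are independent. Cardoso [2] proposed to ask only for independent groups of coordinates, and Theis [13] replaced prescribed group sizes by the requirement that each group be irreducible. Gutch and Theis [6] sketched a uniqueness proof for this model under finite covariance and gave a full treatment in [7]. The argument in [6] compares ranks of blocks of the mixing matrix, leaves its hardest case (Lemma 3 there) unproved, and removes components one at a time. Gaussian components require a separate uniqueness theorem [14].

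The proof given here needs no rank comparison, no induction and no separate theorem for the Gaussian part. Beyond calculus and linear algebra, it uses only that a characteristic function determines its law. In particular, it does not use the theorems of Darmois–Skitovich, Cramér or Marcinkiewicz, or any limit theorem. The complete proof of the main theorem of [6] is Section 2.3.

Several ingredients have a history. Reading independence from a logarithmic Hessian is the method of Lin [10] and Theis [12]. The closest result outside ISA is that of Courtade [4, Theorem 1]. Inspired by Valdimarsson's heat-flow argument [15], he describes all laws that factor along a family of orthogonal projections, and he also uses the fact that Gaussian smoothing preserves such factorizations. Lemmas 2 and 3 below can be deduced from his theorem, so their statements are not new. Our identity (3) is a second-derivative form of the argument that Harrison's centre of a nondegenerate higher-degree form is commutative [8]. See [9] for centres of functions and [16, Theorem 3.4] for that argument applied to cumulants. The contribution here is to combine these ideas into a direct proof. The comparison of steps above is with [6]: I have seen only the abstract of [7] and the opening parts of [4] and [16], and individual calculations may overlap with theirs.

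Section 1 explains the idea on a toy example. Section 2 proves uniqueness and then extends it to Gaussian components and to arbitrary laws. Section 3 draws the consequence for subspace extraction.

## 1 Motivation

Suppose that $(X_1,X_2)$ has independent entries and a smooth positive density $p$. The Hessian of $\log p$ then has the form $\operatorname{diag}(a(x_1),b(x_2))$. If $X_1+X_2$ and $X_1-X_2$ are also independent, the Hessian is diagonal in the rotated basis too, which forces $a(x_1)=b(x_2)$. A function that depends only on $x_1$ and also only on $x_2$ is constant. Hence $\log p$ is quadratic and the vector is Gaussian.

There are two obstacles to extending this classical argument. First, a density need not exist. The characteristic function is an awkward substitute, because its logarithm is in general available only near the origin, and factorization near the origin does not imply independence. We avoid this by adding Gaussian noise, which produces a smooth positive density on the whole space.

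Second, two subspaces can overlap in some directions and be oblique in others, so only part of the Hessian need be constant. For orthogonal projections $P$ and $Q$, the matrix $PQ(I-P)$ turns out to select such a part.

## 2 Uniqueness of ISA

Throughout, $X$ is a random vector in $\mathbb R^n$ with characteristic function $\varphi_X$, and $(S_1,\dots,S_k)$ denotes a stacked column vector. Equalities of random vectors hold almost surely, and constants count as Gaussian. We call $X$ *full* if $t^TX$ is non-constant for every $t\neq0$.

### 2.1 The ICA Model

In ICA one seeks an invertible $W$ such that $WX$ has independent entries. If these have finite nonzero variances and at most one is Gaussian, they are unique up to order and scale [3]; see [5] for a recent account. We do not use this result, which is a special case of Theorem 2.

### 2.2 The ISA Model

**Definition 1.** *A* decomposition *of $X$ is an invertible matrix $W$, divided into nonempty blocks of rows $W_1,\dots,W_k$, such that the vectors $S_i=W_iX$ are mutually independent. These vectors are called* independent components *of $X$. A random vector is* irreducible *if it has no decomposition with $k\ge2$. An* ISA *is a decomposition whose components are all irreducible.*

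Every $X$ has an ISA: take a decomposition with the largest possible $k\le n$. An irreducible Gaussian vector is one-dimensional, as one sees by diagonalizing its covariance. A constant $t^TX$ with $t\ne0$ is independent of everything, so it is a Gaussian independent component. Thus a vector without Gaussian independent components is full.

### 2.3 The Uniqueness Theorem

**Theorem 1** ([6, Theorem 1]). *Let $X$ have finite covariance and no Gaussian independent component. Then $X$ has an ISA. If $(W_1,\dots,W_k)$ and $(V_1,\dots,V_l)$ are two ISAs of $X$, then $k=l$ and, after renumbering, $V_i=B_iW_i$ with invertible matrices $B_i$.*

For an orthogonal projection $P$, write $P'=I-P$. We say that $P$ *splits* $X$ if $PX$ and $P'X$ are independent. A nonzero splitting projection $P$ is *minimal* if the only splitting projections with range contained in $\operatorname{ran}P$ are $0$ and $P$. The theorem reduces to the following statement.

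**Lemma 1.** *Let $P$ and $Q$ be minimal splitting projections of an arbitrary random vector $X$. If $PX$ is not Gaussian, then $PQ=0$ or $P=Q$.*

*Proof of Theorem 1.* Existence was noted above. Since $X$ is full, $\Gamma=\operatorname{Cov}X$ is positive definite, and every decomposition satisfies

$$W_i\Gamma W_j^T=0\qquad(i\ne j).\tag{1}$$

Replace $X$ by $\Gamma^{-1/2}X$ and each decomposition $W$ by $W\Gamma^{1/2}$. This leaves the components unchanged and makes the row spaces of different blocks orthogonal. Let $P_i$ and $Q_j$ be the orthogonal projections onto the row spaces of $W_i$ and $V_j$. Then $\sum_iP_i=\sum_jQ_j=I$.

The vectors $P_iX$ and $S_i=W_iX$ are linear functions of each other, so $P_i$ splits $X$. It is also minimal. Indeed, suppose that $R$ splits $X$ and $0\ne\operatorname{ran}R\subsetneq\operatorname{ran}P_i$. Then $RX$ and $(P_i-R)X=P_iR'X$ are independent, and their coordinates in bases of $\operatorname{ran}R$ and $\operatorname{ran}(P_i-R)$ decompose $S_i$. This contradicts irreducibility. The same holds for the $Q_j$.

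For each $i$ there is a $j$ with $P_iQ_j\neq0$, because $\sum_jQ_j=I$. Since $S_i$ is not Gaussian, Lemma 1 gives $P_i=Q_j$. By symmetry, the two lists of projections agree up to order. Matched blocks have the same row space, so they differ by an invertible left factor. ∎

To prove Lemma 1, we distinguish whether or not $P$ and $Q$ commute.

**Lemma 2.** *If $P$ and $Q$ split $X$ and commute, then the orthogonal projection $PQ$ splits $X$.*

*Proof.* The vectors $PQX$ and $PQ'X$ are independent, being functions of $QX$ and $Q'X$. They equal $QPX$ and $Q'PX$, so the pair is a function of $PX$ and is independent of $P'X$. The three vectors are therefore mutually independent, and $PQX$ is independent of $PQ'X+P'X=(I-PQ)X$. ∎

**Lemma 3.** *If $P$ and $Q$ split $X$ and do not commute, then there is a unit vector $v\in\operatorname{ran}P$ such that $vv^T$ splits $X$ and $v^TX$ is Gaussian.*

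*Proof.* Let $Y=X+Z$, where $Z$ is standard Gaussian and independent of $X$. The density of $Y$ is

$$p(x)=(2\pi)^{-n/2}\,\mathbb E\,e^{-|x-X|^2/2}.$$

It is positive, and it is smooth because every derivative of the Gaussian kernel is bounded. Let $H(x)$ be the Hessian of $\log p$.

We have $|x-X|^2=|Px-PX|^2+|P'x-P'X|^2$, so by independence the expectation factors. Thus $\log p(x)=g(Px)+h(P'x)$ with smooth $g$ and $h$, and

$$H(x)=P\,\nabla^2g(Px)\,P+P'\,\nabla^2h(P'x)\,P'.\tag{2}$$

In particular $H(x)$ commutes with $P$, and for the same reason with $Q$.

Put $M=PQP'$. This matrix is nonzero because $M-M^T=PQ-QP$. The key identity is

$$H(x)M=\big(H(x)P\big)\,QP'=PQ\,\big(H(x)P'\big).\tag{3}$$

By (2), the middle expression depends only on $Px$, and the last depends only on $P'x$. Hence

$$H(x)M=H(Px)M=H(P'Px)M=H(0)M.$$

The symmetric matrix $H(0)$ commutes with $M$, so it preserves $\operatorname{ran}M$ and has a unit eigenvector $v\in\operatorname{ran}M\subseteq\operatorname{ran}P$. Call the eigenvalue $-\lambda$. Then $H(x)v=H(0)v=-\lambda v$ for all $x$.

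Now $H(x)v$ is the gradient of $\partial_v\log p$, so $\partial_v\log p(x)=c-\lambda v^Tx$ for some constant $c$. Integrating along $v$ gives

$$p(u+sv)=p(u)\,e^{cs-\lambda s^2/2}\qquad(u\perp v,\ s\in\mathbb R).$$

Since $p$ is integrable, $\lambda>0$. So $v^TY$ is Gaussian, with mean $\mu=c/\lambda$ and variance $1/\lambda$, and it is independent of $(I-vv^T)Y$.

Finally, we remove the noise. Since $\varphi_X(t)=\varphi_Y(t)e^{|t|^2/2}$,

$$\varphi_X(u+sv)=\varphi_X(u)\,e^{i\mu s-(1/\lambda-1)s^2/2}\qquad(u\perp v,\ s\in\mathbb R).$$

Taking $u=0$ and using $|\varphi_X|\le1$ shows that $1/\lambda-1\ge0$. The formula therefore says that $v^TX$ is Gaussian and independent of $(I-vv^T)X$. ∎

*Proof of Lemma 1.* If $P$ and $Q$ did not commute, Lemma 3 and minimality would give $P=vv^T$, and $PX$ would be Gaussian. So they commute, and $PQ$ splits $X$ by Lemma 2. Its range lies in both $\operatorname{ran}P$ and $\operatorname{ran}Q$. By minimality, either $PQ=0$ or $P=PQ=Q$. ∎

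The proof of Theorem 1 is now complete.

### 2.4 Dealing with Gaussian Components

Lemma 1 does not require $X$ to be free of Gaussian components, so it also yields the general statement [6, Theorem 3]. We include singular covariances, for which additive constants can appear. For example, if $U$ is a non-Gaussian scalar, then both $(U,1)$ and $(U+1,1)$ arise from ISAs of $(U,1)$.

**Theorem 2.** *Let $X$ have finite covariance, and let $S_1,\dots,S_k$ and $T_1,\dots,T_l$ be the components of two ISAs. Then $k=l$. After renumbering, there is an $r$ such that the components with index at most $r$ are non-Gaussian, the others are one-dimensional Gaussians, and*

$$T_i=B_iS_i+b_i\quad(i\le r),\qquad (T_{r+1},\dots,T_k)=B\,(S_{r+1},\dots,S_k)+b,$$

*with invertible matrices $B_i,B$ and constant vectors $b_i,b$. The constants can be taken to be zero if $X$ is full or has mean zero.*

*Proof.* Let $X$ be full, and define $P_i,Q_j$ as in the proof of Theorem 1. As there, Lemma 1 shows that the projections belonging to non-Gaussian components are the same in both lists. The remaining projections have rank one, and they have the same sum in both lists. So they are equal in number, and the corresponding rows of the two ISAs span the same space. This is the claim, with zero constants.

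Now let $X$ be general. We may assume that it is non-constant, since otherwise the claim is trivial. By Section 2.2, each irreducible component is either full or a one-dimensional constant. Stack the full components of the two ISAs into $S^\circ$ and $T^\circ$. Both vectors are full, because a sum of independent scalars is constant only if every term is.

Each ISA is a linear image of the other, so $T^\circ=AS^\circ+a$ and $S^\circ=\tilde AT^\circ+\tilde a$ for suitable matrices and constants. Fullness forces $\tilde AA=I$ and $A\tilde A=I$. Hence $S^\circ$ and $T^\circ$ have the same dimension, and the two ISAs have equally many constant components. Apply the full case to the two ISAs $I$ and $A$ of $S^\circ$, and match the constant components by translation. If $X$ has mean zero, taking expectations shows that all $b_i$ and $b$ vanish. ∎

### 2.5 Dealing with Heavy Tails

This subsection goes beyond [6, 7] and is not needed for the results above.

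**Theorem 3.** *Theorems 1 and 2 remain true without the assumption of finite covariance.*

The covariance served only to provide, for full $X$, a positive definite matrix satisfying (1). It therefore suffices to prove the next lemma. Its proof combines two known ideas: symmetrized scatter matrices respect independence [11], and the linear symmetries of a full law form a compact group [1].

**Lemma 4.** *For every full $X$ there is a positive definite $\Gamma$ such that (1) holds for all decompositions of $X$.*

*Proof.* Let $D=X-\tilde X$, where $\tilde X$ is an independent copy of $X$, and put

$$\rho(t)=\mathbb E\min(1,|t^TD|).$$

This function is continuous, vanishes at $0$, and is nondecreasing along rays from $0$. By fullness, its minimum $m$ on the unit sphere is positive. So $K=\{t:\rho(t)<m\}$ is a bounded open neighbourhood of $0$, and $\Sigma=\int_Ktt^T\,dt$ is positive definite. Set $\Gamma=\Sigma^{-1}$.

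Given a decomposition $W$, let $J$ be the diagonal matrix that changes the sign of block $i$, and let $U=W^{-1}JW$, so that $U^2=I$. The blocks of $WD$ are independent and symmetric, so $UD$ has the same law as $D$. Hence $U^TK=K$. Since $|\det U|=1$, a change of variables gives $U^T\Sigma U=\Sigma$, and inverting gives $U\Gamma U^T=\Gamma$. Equivalently,

$$J(W\Gamma W^T)J=W\Gamma W^T.$$

For $j\ne i$, the block $W_i\Gamma W_j^T$ therefore equals its own negative, and so vanishes. ∎

## 3 Independent Subspace Extraction

Gutch and Theis [6] also consider recovering a single independent component. Call a matrix $E$ an *extraction* of $X$ if it is a block of some decomposition of $X$. The description of extractions, which in [6, Lemma 1] is the main step towards uniqueness, now follows from uniqueness and needs no moments.

**Corollary 1.** *Let $X$ have no Gaussian independent component, and let $(W_1,\dots,W_k)$ be an ISA of $X$. A nonzero matrix $E$ of full row rank is an extraction if and only if its row space is the sum of the row spaces of some of the $W_i$.*

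*Proof.* Given a decomposition containing $E$, refine it to an ISA of $X$ by taking an ISA of each component. By Theorems 1 and 3, each block obtained from $E$ has the row space of some $W_i$, and together these blocks span the row space of $E$. Conversely, merging some of the $W_i$ and changing basis within the merged block gives a decomposition. ∎

## 4 Conclusion

After whitening, the projection onto a non-Gaussian irreducible component commutes with every splitting projection, and so it appears in every ISA. Gaussian smoothing and identity (3) establish this without any regularity assumption on the law. The Gaussian part is then determined as the orthogonal complement. Second moments enter only through whitening, and Lemma 4 replaces them there. All of these statements concern exact independence; stability under approximate independence and recovery from finite samples are not addressed here.
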